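# Exact Minimax Unlearning with Optimal Generalization Rates and Dimension-Free Deletion Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unlearning for minimax models when the unlearner sees only the deleted records and a memory whose size does not grow with the number $n$ of training records. For strongly-convex-strongly-concave losses with Lipschitz Hessians in dimension $d$, Liu, Lou, Qin and Ren (2023) state an $(\epsilon,\delta)$-certified deletion capacity of order $n/d^{1/4}$ with $O(d^2)$ memory, and ask whether this is tight. We show that it is not. Under the same assumptions on the loss, we give an algorithm that unlearns *exactly* and stores $O(d^2\log d)$ words and no training record. After $m$ worst-case deletions its population strong primal-dual risk is $O(1/n+m^2/n^2)$. This rate is optimal even for unlearners with unlimited memory and $\epsilon\le1$. The deletion capacity at risk $\gamma$ is therefore $\Theta(n\sqrt\gamma)$ in every dimension. The algorithm stores derivatives at a few random points, selects one point by rejection sampling, and takes one regularized Newton step. We also obtain the same rate with a deterministic learner that keeps $\widetilde O(d)$ records, and the optimal capacity $\Theta(n\gamma)$ for convex-concave losses.

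## 1 Introduction

Adversarial training, generative adversarial networks and policy evaluation all fit a model by solving a minimax problem on user data. When users withdraw their records, the model must be replaced by one that could have been trained without them. Retraining does this, but it requires keeping and rereading the whole training set.

Sekhari et al. (2021) asked what can be done from the deleted records and a small memory alone. They measured an algorithm by its deletion capacity, the number of records it can remove while keeping the population risk below a target. A Newton step followed by Gaussian noise gave them capacity $n/d^{1/4}$ for convex minimization. Liu et al. (2023) stated the same capacity for minimax models and left its tightness open.

For minimization, the best possible risk is now known to be $1/n+m^2/n^2$ when $\epsilon\lesssim d$ (Allouah et al., 2025; Regehr et al., 2026). The algorithms known to attain it for all $m$ and $d$ optimize over the retained data at deletion time. We attain it without the retained data, for constrained minimax problems, and with $\epsilon=\delta=0$. To our knowledge this is new even for minimization.

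*Table 1: Results for strongly convex(-concave) losses, with $\alpha=m/n$. Loss constants and $\epsilon,\delta$ are suppressed, and capacity is for a constant target risk.*

| Model | Algorithm | Memory | Certificate | Risk | Capacity |
|---|---|---|---|---|---|
| Minimization | Sekhari et al. (2021) | $O(d^2)$ words | $(\epsilon,\delta)$ | $\alpha+\sqrt d\,\alpha^2$ | $n/d^{1/4}$ |
| Minimization | Retraining (Regehr et al., 2026) | $n$ records | exact | $1/n+\alpha^2$ | $n$ |
| Minimax | Private training (Zhang et al., 2022) | none | $(\epsilon,\delta)$ | $1/n+\widetilde O(d\alpha^2)$ | $\widetilde\Omega(n/d^{1/2})$ |
| Minimax | Liu et al. (2023), as stated | $O(d^2)$ words | $(\epsilon,\delta)$ | $\alpha+\sqrt d\,\alpha^2$ | $n/d^{1/4}$ |
| Minimax | **Theorems 1–4** | $O(d^2\log d)$ words | **exact** | $1/n+\alpha^2$ | $n$ |
| Minimax | **Theorem 5** (deterministic learner) | $\widetilde O(d)$ records | $(\epsilon,\delta)$ | $1/n+\alpha^2$ | $n$ |

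Our contributions are the following.

- *Exact minimax unlearning.* The output has exactly the law it would have had if the deleted records had never been present. The number of stored words is independent of both $n$ and $m$.
- *Generalization.* The strong primal-dual risk is $O(1/n+m^2/n^2)$. Compared with Liu et al., this removes the dimension and the term linear in $m/n$.
- *Deletion capacity.* The capacity is $\Theta(n\sqrt\gamma)$, which answers their question.
- *Extension to a deterministic learner.* One set of $\widetilde O(d)$ records serves all deletion sets at once, so requests may depend on the entire memory. The proof rests on a dimension-free packing bound for the set of retrained saddle points.
- *Extension to convex-concave losses.* Without Lipschitz gradients, exact unlearning attains capacity $\Theta(n\gamma)$ from $O(\gamma^{-2})$ stored records once $n\gtrsim\gamma^{-3}$.

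## 2 Related work

**Exact machine unlearning.** Cao and Yang (2015) observed that sums over records can be updated by subtraction. Bourtoule et al. (2021) split the data into shards and retrain the affected ones. The closest exact method to ours is that of Ullah et al. (2021). They make learning stable through subsampling or noise, and couple the runs before and after a deletion by rejection sampling. We use both ideas. Their algorithms recompute from the retained data after a rejection, which our model does not allow.

**Approximate machine unlearning.** Newton updates were certified by Guo et al. (2020) and Sekhari et al. (2021). Regehr et al. (2026) sharpened the risk of the latter method to $1/n+\alpha^2+d^2\alpha^4/\epsilon^2$ for pure $\epsilon$-unlearning. They also determined the optimal risk with unlimited storage, up to a condition number. Huang and Canonne (2023) showed that methods relying on differential privacy alone must lose a power of $d$. Allouah et al. (2025) obtained dimension-free capacity by fine-tuning on the retained data.

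Xie et al. (2026) replace the retained data by a subsample inside an estimating equation, with bias correction as the goal. Section 4.4 uses essentially their equation. What we add there is a guarantee that is uniform over deletion sets, and the resulting certificate.

**Other tools.** That one Newton step can make a rough estimate efficient is Le Cam's one-step principle (van der Vaart, 1998, Section 5.7). Our step uses the cubic regularizer of Nesterov and Polyak (2006). One of our sampling laws is objective perturbation (Chaudhuri et al., 2011), written for constrained saddle points through the normal map of Robinson (1992). The packing bound adapts Maurey's empirical method (Pisier, 1981). Section 5 builds on the analysis of stochastic gradient descent-ascent by Nemirovski et al. (2009).

## 3 Preliminaries and Baseline Solution

### 3.1 Minimax Learning

Let $x=(\omega,\nu)$ range over a compact convex set $\mathcal X=\mathcal W\times\mathcal V\subset\mathbb R^d$, where $d=d_1+d_2$. By passing to the affine hull, we assume that $\mathcal X$ has nonempty interior. The goal is to solve
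$$\min_{\omega\in\mathcal W}\max_{\nu\in\mathcal V}F(\omega,\nu),\qquad F(x)=\mathbb E_{z\sim\mathcal D}f(x;z),$$
from a sample $S\sim\mathcal D^n$. Minimization is the case $d_2=0$. Write $g=(\nabla_\omega f,-\nabla_\nu f)$.

**Assumption 1.** Each $f(\cdot;z)$ is continuously differentiable near $\mathcal X$ and convex-concave on $\mathcal X$, with $\|g\|\le L$ on $\mathcal X$. The diameter of $\mathcal X$ is at most $B$.

**Assumption 2.** On $\mathcal X$, each $f(\cdot;z)$ is $\mu$-strongly convex in $\omega$ and $\mu$-strongly concave in $\nu$, and $g(\cdot;z)$ is $\ell$-Lipschitz.

**Assumption 3.** Each $f(\cdot;z)$ is twice continuously differentiable near $\mathcal X$, and its Hessian is $\rho$-Lipschitz on $\mathcal X$ in operator norm.

Together these are the assumptions of Liu et al. Compactness is automatic in their setting, since bounded gradients and Assumption 2 force the diameter to be at most $2L/\mu$.

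**Definition 1 (Population Primal-Dual Risk).** Let $\operatorname{gap}(\omega,\nu)=\max_{\nu'}F(\omega,\nu')-\min_{\omega'}F(\omega',\nu)$. The strong and weak risks of a random output $x^u=(\omega^u,\nu^u)$ are
$$\triangle^s=\mathbb E\operatorname{gap}(x^u),\qquad \triangle^w=\max_\nu\mathbb EF(\omega^u,\nu)-\min_\omega\mathbb EF(\omega,\nu^u).$$

Since $\triangle^w\le\triangle^s$, we prove upper bounds for $\triangle^s$ and lower bounds for $\triangle^w$.

**Notations.** Let $J(x;z)$ be the Jacobian of $g(\cdot;z)$. For a set or tuple $E$ of records, $G_E$ and $J_E$ are the averages of $g$ and its Jacobian over $E$. Their population means are $G$ and $J$.

The projection onto $\mathcal X$ is $\Pi$, and the normal cone at $x$ is $\mathsf N(x)$. For a continuous strongly monotone map $H$, there is a unique $x\in\mathcal X$ with $-H(x)\in\mathsf N(x)$ (Facchinei and Pang, 2003, Theorem 2.3.3). We call it $\operatorname{sol}(H)$. Under Assumption 2 each $g(\cdot;z)$ is $\mu$-strongly monotone, and the saddle points are $x_E=\operatorname{sol}(G_E)$ and $x^*=\operatorname{sol}(G)$.

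Throughout, $1\le m\le n/2$ and
$$\alpha=m/n,\qquad\kappa=\ell/\mu,\qquad\chi=\rho L/\mu^2 .$$
We fix a point $x_0\in\mathcal X$. The letters $c,C$ denote positive absolute constants.

### 3.2 Certified Machine Unlearning

A learner outputs a model $A(S)$ and a memory $T(S)$. A request $U\subseteq S$ lists the records to delete together with their identifiers, such as their indices in $S$. The unlearner $\bar A$ knows $f$ and $\mathcal X$, but has no access to $R=S\setminus U$ beyond $A(S)$ and $T(S)$.

A *word* of memory holds one real number or one identifier. As in Liu et al., arithmetic and saddle-point computations are exact.

**Definition 2 (Certified Unlearning; Sekhari et al., 2021).** The pair $(A,\bar A)$ is $(\epsilon,\delta)$-certified if the following holds for every $S$ of size $n$ and every $U\subseteq S$ with $|U|\le m$. The laws $P_1$ of $\bar A(U,A(S),T(S))$ and $P_0$ of $\bar A(\emptyset,A(R),T(R))$ satisfy
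$$P_1(O)\le e^\epsilon P_0(O)+\delta,\qquad P_0(O)\le e^\epsilon P_1(O)+\delta$$
for all events $O$. The pair is *exact* if $P_0=P_1$.

Tuning parameters are fixed from $(n,m)$ and shared by the two runs, like the noise level in earlier work.

A *request rule* chooses $U$, with $|U|\le m$, as an arbitrary function of $S$ and of its own random coins. All our learners publish a deterministic model $A(S)$, so requests may depend on that model. They may not depend on the learner's private coins. The learner of Section 4.4 has none.

**Definition 3 (Deletion Capacity).** The capacity at risk $\gamma$ is the largest $m\le n/2$ for which the pair, tuned to $(n,m)$, is certified and has risk at most $\gamma$ for every $\mathcal D$ and every request rule.

### 3.3 Baseline Solution: The Noisy Newton Step

Liu et al. take a Newton-type step from $x_S$ and add Gaussian noise. In our notation, their Theorems 3 and 4 state
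$$\triangle^s=O\!\left(\frac{L^2}{\mu}\Big[\frac\kappa n+\alpha+(\kappa^3\chi+\kappa^2)\frac{\alpha^2\sqrt{d\log(1/\delta)}}{\epsilon}\Big]\right)\tag{1}$$
and a capacity of order $n\sqrt\epsilon/(d\log(1/\delta))^{1/4}$. The dimension enters because the error of the step has an unknown direction, so noise must hide it in every coordinate.

**Remark 1.** The update in their December 2023 arXiv version omits a cross term. Take $f=\frac12\omega^2+\omega\nu-\frac12\nu^2+z\nu$ on $[-1,1]^2$, and let $S$ contain equally many $z=1$ and $z=-1$. Then $x_S=0$ and $\nabla_\omega f(0;z)=0$, so their update leaves $\omega$ at $0$. After $m$ copies of $-1$ are deleted, the retrained value is $\omega=-m/(2(n-m))$. The error has order $\alpha$, whereas their Lemma 1 claims order $\alpha^2$. For interior saddle points, a Newton step with the full Jacobian restores order $\alpha^2$. We compare with (1) as stated and use none of their lemmas.

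## 4 Exact Minimax Unlearning

Sections 4.1–4.3 work under Assumptions 1–3. Proofs are in Appendix B.

### 4.1 Intuition for the Unlearning Update

At a fixed point $a$, the values $G_R(a)$ and $J_R(a)$ follow from $G_S(a)$, $J_S(a)$ and $U$ by subtraction. A Newton step computed from them depends on the deleted records only through the choice of $a$. We call $a$ an *anchor*.

Worst-case deletions can move the saddle point by order $\alpha$, so an error of that order is unavoidable. A Newton step squares the error. An anchor within distance $\sqrt\alpha$ of $x_R$ is therefore accurate enough.

Such a rough anchor can be drawn from a law that depends little on any $m$ records. The saddle point of about $1/(2\alpha)$ random records is at distance $\sqrt\alpha$ in every dimension, and these records miss $U$ with probability at least $1/2$. When $\alpha$ is below roughly $d^{-2}$, their identifiers take too much space. In that range we perturb the objective instead, since the distance $d\alpha$ that this requires is below $\sqrt\alpha$.

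In both cases the stored data determine the likelihood ratio between the sampling laws for $R$ and for $S$. Rejection sampling then produces an anchor with exactly the law for $R$.

### 4.2 Proposed Algorithms

Set $\Gamma=d(d+\kappa)$ and $K=\lceil2\log_2(64\Gamma)\rceil$. An anchor $a(s)$ is computed from a random *seed* $s$, whose law $Q_S$ is defined as follows.

**Case I: $\alpha>1/(64\Gamma)$.** Let $k=\lfloor1/(2\alpha)\rfloor$. The seed consists of the identifiers of $k$ records drawn uniformly from $S$ with replacement, and $a(s)$ is the saddle point of those records. Put $p=(|R|/|S|)^k$. Then
$$p\,\frac{dQ_R}{dQ_S}(s)=\mathbf 1\{s\text{ contains no identifier from }U\}.\tag{2}$$

**Case II: $\alpha\le1/(64\Gamma)$.** Let $\tau=L\sqrt\alpha/d$, and draw $\xi\in\mathbb R^d$ with density $\pi(\xi)\propto e^{-\|\xi\|/\tau}$. Define
$$\Phi_S(s)=G_S(\Pi s)+\mu(s-\Pi s),\qquad s\in\mathbb R^d .$$
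The seed is $s=\Phi_S^{-1}(\xi)$, and the anchor is $a(s)=\Pi s=\operatorname{sol}(G_S-\xi)$. Put $p=\exp(-3\sqrt{\Gamma\alpha})$. Lemma 1 shows that $Q_S$ has density
$$q_S(s)=\pi(\Phi_S(s))\,\big|\det\big(J_S(\Pi s)\Pi'(s)+\mu(I-\Pi'(s))\big)\big| .\tag{3}$$
The derivative $\Pi'(s)$ exists almost everywhere and depends only on $\mathcal X$ and $s$. So (3) involves the data only through the gradient and Jacobian at the anchor.

> **Algorithm 1 (Minimax Learning).**
> 1. Publish $A(S)=x_S$.
> 2. Draw independent seeds $s_1,\dots,s_K\sim Q_S$, and let $a_j=a(s_j)$.
> 3. Store $|S|$ and $(s_j,a_j,G_S(a_j),J_S(a_j))$ for $j\le K$.

> **Algorithm 2 (Exact Minimax Unlearning).**
> 1. Compute each $G_R(a_j)$ and $J_R(a_j)$ by subtracting the terms of $U$.
> 2. Independently for each $j$, accept $s_j$ with probability $p\,(dQ_R/dQ_S)(s_j)$, using (2) or (3).
> 3. If no seed is accepted, output $x_0$. Otherwise go to step 4 with probability $(1-\alpha^2)/(1-(1-p)^K)$, and output $x_0$ with the remaining probability.
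> 4. Let $a$ be the first accepted anchor. Output $\hat x(R,a)=\operatorname{sol}(M)$, where
> $$M(x)=G_R(a)+J_R(a)(x-a)+\rho\|x-a\|(x-a).$$

Step 3 makes the probability of falling back to $x_0$ the same for all requests. This is what gives $\delta=0$ with finitely many anchors.

A deletion costs at most $Km$ gradient and Hessian evaluations, $2K$ determinants, and one explicit $d$-dimensional monotone problem.

### 4.3 Analysis for Algorithm 2

**Unlearning Guarantee.** The first lemma shows that the algorithms are well defined and that the anchors are accurate. The second controls the Newton step.

**Lemma 1 (Anchors).** Let $|S|=n$ and $|U|\le m$, or let $S$ be any nonempty dataset and $U=\emptyset$.

(a) In Case II, $\Phi_S$ is a bijection of $\mathbb R^d$, and $Q_S$ has the density (3), which is positive almost everywhere.

(b) In both cases, $p\,dQ_R/dQ_S\le1$ and $(1-p)^K\le\alpha^2$.

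(c) In both cases, $\mathbb E_{s\sim Q_R}\|a(s)-x_R\|^4\le768L^4\alpha^2/\mu^4$.

**Lemma 2 (Closeness Upper Bound).** Let $a\in\mathcal X$, $b=\|a-x_R\|$ and $\hat x=\hat x(R,a)$. Then
$$\|\hat x-x_R\|\le\min\Big\{3b,\frac{3\rho b^2}{2\mu}\Big\},$$
and $\|G_R(\hat x)+v\|\le24\rho b^2$ for some $v\in\mathsf N(\hat x)$.

**Theorem 1 (Exact Minimax Unlearning Certification).** Algorithms 1 and 2 form an exact pair. The memory consists of $O(\Gamma\log\Gamma)$ words, where $\Gamma=d(d+\kappa)$, and no training record is stored.

**Generalization Guarantee.** Define
$$\Lambda=1+\kappa^2\min\{1,\log(2d)/n\}.$$
Then $\Lambda\le1+\kappa^2$ in every dimension, and $\Lambda\le2$ once $n\ge\kappa^2\log(2d)$.

**Theorem 2 (Population Primal-Dual Risk).** For every $\mathcal D$ and every request rule, the output of Algorithm 2 satisfies
$$\triangle^w\le\triangle^s\le C\Lambda\,\frac{L^2}{\mu}\left(\frac1n+(1+\chi^2)\frac{m^2}{n^2}\right).$$

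No saddle point is assumed to lie in the interior of $\mathcal X$.

The next theorem shows that the rate is optimal. Part (a) is essentially the case $\epsilon\le1$ of the lower bound of Regehr et al. (2026). We include a short proof for our definitions, following their idea of deleting the records that distinguish two distributions.

**Theorem 3 (Lower Bound).** Let $\epsilon\le1$, $\delta\le1/4$ and $d_1\ge1$. In each case below there is a loss for which every $(\epsilon,\delta)$-certified pair, with any amount of memory, satisfies the bound for some $\mathcal D$ and some request rule.

(a) Under Assumptions 1–3, $\triangle^w\ge c\,\frac{L^2}{\mu}\big(\frac1n+\frac{m^2}{n^2}\big)$.

(b) Under Assumption 1, $\triangle^w\ge c\,LB\big(\frac1{\sqrt n}+\frac mn\big)$.

**Deletion Capacity.** The two risk bounds determine the capacity.

**Theorem 4 (Deletion Capacity).** Let $\gamma\le L^2/\mu$ and $n\ge C\Lambda L^2/(\mu\gamma)$. The capacity of Algorithms 1 and 2 is at least
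$$\left\lfloor\frac{c\,n\sqrt{\mu\gamma}}{L\sqrt{\Lambda(1+\chi^2)}}\right\rfloor .$$
For the loss in Theorem 3(a), no pair with $\epsilon\le1$ and $\delta\le1/4$ has capacity above $Cn\sqrt{\mu\gamma}/L$.

For fixed loss constants, the bounds match in $n$, $d$ and $\gamma$. When $\chi=O(1)$ and $n\ge\kappa^2\log(2d)$, they match up to an absolute constant.

### 4.4 Certified Minimax Unlearning with a Deterministic Learner

Algorithm 1 must keep its seeds hidden from the party that chooses $U$. We now remove this requirement and also drop Assumption 3. In exchange, some records are stored and the certificate is approximate.

For a $k$-tuple $\mathcal C$ of records from $S$, define
$$\widetilde G(x)=G_S(x_S)+G_{\mathcal C}(x)-G_{\mathcal C}(x_S).$$
Let $\mathcal R=\{x_{S\setminus U}:|U|\le m,\ U\ne S\}$ be the set of retrained saddle points.

**Lemma 3 (Uniform Closeness).** Suppose that Assumptions 1 and 2 hold and $\alpha\le1/(2\kappa)$. For every $S$ of size $n$ and every $k\ge2$, some $k$-tuple $\mathcal C$ satisfies
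$$\max_{x\in\mathcal R}\|\widetilde G(x)-G_S(x)\|\le\zeta:=C\kappa L\alpha\log(2k)\sqrt{\log(2/\alpha)/k}.$$

> **Algorithm 3 (Unlearning with a Deterministic Learner).**
>
> *Learning.* Publish $x_S$. Store $|S|$, $G_S(x_S)$ and the first tuple $\mathcal C$ that minimizes the maximum in Lemma 3.
>
> *Unlearning.* Compute
> $$\widetilde G_R=\frac1{|R|}\Big(|S|\,\widetilde G-\sum_{z\in U}g(\cdot;z)\Big),\qquad\tilde x=\operatorname{sol}(\widetilde G_R),\qquad\tilde y=\tilde x-\widetilde G_R(\tilde x)/\ell .$$
> Output $x^u=\Pi(\tilde y+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma=18\zeta\sqrt{2\log(2/\delta)}/(\mu\epsilon)$.

**Theorem 5.** In the setting of Lemma 3, let $\epsilon,\delta\in(0,1)$. Algorithm 3 is $(\epsilon,\delta)$-certified. With the same $\xi$ used for all requests,
$$\mathbb E\max_{|U|\le m}\operatorname{gap}(x^u)\le C\kappa^2\frac{L^2}{\mu}\left[\frac1n+\frac{m^2}{n^2}\left(1+\frac{\kappa^2d\log(2/\delta)\log(2/\alpha)\log^2(2k)}{\epsilon^2k}\right)\right].$$

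Thus $k=\widetilde O(\kappa^2d/\epsilon^2)$ records give the optimal rate, where $\widetilde O$ includes one factor $\log(2n/m)$. This is a statement about memory. We do not claim that the best tuple can be found efficiently.

## 5 Exact Minimax Unlearning for Convex-Concave Loss Functions

This section uses only Assumption 1. Fix $1\le k\le n/8$. For an ordered tuple $\mathcal I=(i_1,\dots,i_k)$ of distinct identifiers, define
$$x_1=x_0,\qquad x_{t+1}=\Pi\Big(x_t-\frac{B}{L\sqrt k}\,g(x_t;z_{i_t})\Big),\qquad\bar x(\mathcal I)=\frac1k\sum_{t=1}^kx_t .$$
The learner publishes any deterministic model and keeps one of two memories.

- **Version (i).** Store $4k$ records, sampled without replacement and kept in random order. On a request, let $\mathcal I$ consist of the first $k$ that were not deleted.
- **Version (ii), for $k\le n/(2m)$.** Draw $\lceil\log_2(2k)\rceil$ independent uniform tuples, and store only their identifiers and their points $\bar x$. On a request, let $\mathcal I$ be the first tuple that misses $U$. This takes $O((d+k)\log(2k))$ words and no records.

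Let $\varphi$ be the probability that no such $\mathcal I$ exists. It depends on the data only through $|S|$ and $|U|$. If $\mathcal I$ exists, the unlearner outputs $\bar x(\mathcal I)$ with probability $(1-1/k)/(1-\varphi)$. In all other cases it outputs $x_0$.

**Theorem 6.** Under Assumption 1, both versions have the following properties.

(a) **Certification.** The pair is exact.

(b) **Population Strong Primal-Dual Risk.** For every $\mathcal D$ and every request rule,
$$\triangle^s\le CLB\left(\frac1{\sqrt k}+\frac mn+\frac{\sqrt{km}}{n}\right).$$
In particular, for $m\le n/8$, version (ii) with $k=\lfloor n/(8m)\rfloor$ has $\triangle^s\le CLB\sqrt{m/n}$.

(c) **Deletion Capacity.** Let $\gamma\le LB$ and $n\ge C(LB/\gamma)^3$. With $k=\Theta((LB/\gamma)^2)$, version (i) has capacity at least $cn\gamma/(LB)$. This is optimal by Theorem 3(b).

For comparison, Theorem 5 of Liu et al. assumes Lipschitz gradients and Hessians. It states a strong risk of order $n^{-1/3}+d^{1/8}\alpha^{1/2}+d^{1/14}\alpha^{2/7}$ and capacity of order $n/d^{1/4}$. Unlike their memory, the memory in Theorem 6 grows as the target risk decreases.

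## 6 Conclusion

For strongly-convex-strongly-concave losses with Lipschitz Hessians, exact unlearning without the retained data attains the optimal risk $1/n+m^2/n^2$ from $O(d^2\log d)$ words. The factor $d^{1/4}$ in earlier capacity bounds is therefore not needed. We do not know whether the factor $\chi^2$ in Theorem 2 can be removed without storing records. We also do not know whether a learner can be deterministic, store no records, and still have dimension-free capacity.

## Appendix A. Supporting Lemmas

**Lemma 4.** Let $H$ be continuous and $\lambda$-strongly monotone, and let $x=\operatorname{sol}(H)$. Suppose that $-\bar H(x')\in\mathsf N(x')$ for another map $\bar H$. Then
$$\lambda\|x'-x\|^2\le\langle H(x')-H(x),x'-x\rangle\le\|H(x')-\bar H(x')\|\,\|x'-x\|.$$

*Proof.* The first inequality is strong monotonicity. For the second, use $\langle H(x),x'-x\rangle\ge0\ge\langle\bar H(x'),x'-x\rangle$ and Cauchy–Schwarz. ∎

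**Lemma 5.** Under Assumptions 1 and 2, $\operatorname{gap}(x)\le\|G(x)+v\|^2/(2\mu)$ for all $x\in\mathcal X$ and $v\in\mathsf N(x)$. In particular, $\operatorname{gap}(x)\le L^2/(2\mu)$.

*Proof.* For $x'=(\omega',\nu')\in\mathcal X$, strong convexity and strong concavity give
$$F(\omega,\nu')-F(\omega',\nu)\le\langle G(x),x-x'\rangle-\tfrac\mu2\|x-x'\|^2 .$$
Add $\langle v,x-x'\rangle\ge0$ to the right side and maximize over $x'\in\mathbb R^d$. ∎

**Lemma 6.** Let $\bar Y$ be the mean of $k$ independent centered random elements of norm at most $\beta$.

(a) For Euclidean vectors, $\mathbb E\|\bar Y\|^4\le3\beta^4/k^2$.

(b) For Euclidean vectors, $\Pr[\|\bar Y\|\ge t]\le2e^{-kt^2/(2\beta^2)}$.

(c) For symmetric $d\times d$ matrices, $\Pr[\|\bar Y\|\ge t]\le2d\,e^{-kt^2/(8\beta^2)}$.

*Proof.* For (a), expand $\|\sum_iY_i\|^4$. A term has mean zero unless its four indices pair up, and at most $3k^2$ terms do. Part (b) is from Pinelis (1994, Theorem 3.5), and part (c) is from Tropp (2012, Theorem 1.3). ∎

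We record two consequences under Assumptions 1 and 2. The identity $G_S-G_R=\frac{|U|}{|S|}(G_U-G_R)$, its derivative when Assumption 3 holds, and Lemma 4 give
$$\|G_R-G_S\|\le2L\alpha,\qquad\|J_R-J_S\|\le2\ell\alpha,\qquad\|x_R-x_S\|\le r:=2L\alpha/\mu .\tag{4}$$
The first two bounds hold everywhere on $\mathcal X$.

Next, let $e_0=\|G_S(x^*)-G(x^*)\|$ and $h=(2L\alpha+e_0)/\mu$. Lemma 4 gives $\|x_S-x^*\|\le e_0/\mu$. With (4) and Lemma 6(a), this yields
$$\|x_R-x^*\|\le h\quad\text{for every }|U|\le m,\qquad(\mathbb Eh^4)^{1/2}\le C\frac{L^2}{\mu^2}\Big(\frac1n+\alpha^2\Big).\tag{5}$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 1 (Anchors)

**Case I.** The first claim of (b) is (2). We have $1-p\le k\alpha\le1/2$, so
$$(1-p)^K\le(64\Gamma)^{-2}<\alpha^2 .$$

For (c), Lemma 4 gives $\|a(s)-x_R\|\le\|G_s(x_R)-G_R(x_R)\|/\mu$. Under $Q_R$, the vector on the right is a mean of $k$ independent centered vectors of norm at most $2L$. Since $k\ge1/(4\alpha)$, Lemma 6(a) bounds its fourth moment by $48L^4/k^2\le768L^4\alpha^2$.

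**Case II, part (a).** Recall that $\Pi s=a$ exactly when $s-a\in\mathsf N(a)$. Hence $\Phi_S(s)=\xi$ holds exactly when
$$s=a+(\xi-G_S(a))/\mu\quad\text{with}\quad a=\operatorname{sol}(G_S-\xi).$$
So $\Phi_S$ is a bijection. It is Lipschitz, and so is its inverse by Lemma 4.

By Rademacher's theorem, $P=\Pi'(s)$ exists for almost every $s$. At such a point,
$$\Phi_S'(s)=J_S(\Pi s)P+\mu(I-P).$$
The projection satisfies $\langle\Pi s'-\Pi s,s'-s\rangle\ge\|\Pi s'-\Pi s\|^2$. Differentiating gives $\langle Pu,u-Pu\rangle\ge0$ for all $u$. The symmetric part of $J_S$ is at least $\mu I$, so
$$\langle Pu,\Phi_S'(s)u\rangle\ge\mu\|Pu\|^2 .\tag{6}$$

If $\Phi_S'(s)u=0$, then (6) gives $Pu=0$, and then $\mu u=\Phi_S'(s)u=0$. Thus $\Phi_S'(s)$ is invertible. Cauchy–Schwarz in (6) now gives
$$\|P\,\Phi_S'(s)^{-1}\|\le1/\mu .\tag{7}$$

The change-of-variables formula for injective Lipschitz maps (Evans and Gariepy, 1992, Section 3.3) states that, for Borel sets $E$,
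$$\int_{\Phi_S(E)}\pi(\xi)\,d\xi=\int_E\pi(\Phi_S(s))\,|\det\Phi_S'(s)|\,ds .$$
The left side is $Q_S(E)$, which proves (3). The same argument applies to $R$.

**Case II, part (b).** By (4), $\|\Phi_R(s)-\Phi_S(s)\|\le2L\alpha$. By (4) and (7), the matrix
$$\Phi_R'(s)\Phi_S'(s)^{-1}=I+(J_R-J_S)(\Pi s)\,P\,\Phi_S'(s)^{-1}$$
has operator norm at most $1+2\kappa\alpha$. Therefore
$$\log\frac{q_R(s)}{q_S(s)}\le\frac{2L\alpha}{\tau}+2d\kappa\alpha\le2\sqrt{\Gamma\alpha}+2\Gamma\alpha\le3\sqrt{\Gamma\alpha},$$
where the last step uses $\sqrt{\Gamma\alpha}\le1/8$. This is the claim $p\,q_R/q_S\le1$.

Also $1-p\le3\sqrt{\Gamma\alpha}\le1/2$, so
$$(1-p)^K\le(3\sqrt{\Gamma\alpha})^4\,2^{4-K}\le\frac{81\cdot16}{64^2}\,\alpha^2\le\alpha^2 .$$

**Case II, part (c).** Under $Q_R$ the anchor is $\operatorname{sol}(G_R-\xi)$. By Lemma 4 it lies within $\|\xi\|/\mu$ of $x_R$. The variable $\|\xi\|/\tau$ has the Gamma distribution of shape $d$, so
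$$\mathbb E\|\xi\|^4=\tau^4d(d+1)(d+2)(d+3)\le24\tau^4d^4=24L^4\alpha^2 .\qquad∎$$

### B.2 Proof of Lemma 2 (Closeness Upper Bound)

Expanding both sides verifies the identity
$$\langle\|u\|u-\|w\|w,\,u-w\rangle=\tfrac12(\|u\|+\|w\|)\big(\|u-w\|^2+(\|u\|-\|w\|)^2\big).\tag{8}$$
So $M$ is $\mu$-strongly monotone, and $\hat x$ is well defined. Taylor's theorem gives
$$\|M(x)-G_R(x)\|\le\tfrac32\rho\|x-a\|^2\qquad\text{for }x\in\mathcal X.\tag{9}$$

Apply (8) with $u=x_R-a$ and $w=\hat x-a$, then Lemma 4 with $H=M$ and $\bar H=G_R$, and then (9). This gives
$$\big(\mu+\tfrac12\rho b\big)\|x_R-\hat x\|^2\le\langle M(x_R)-M(\hat x),x_R-\hat x\rangle\le\tfrac32\rho b^2\|x_R-\hat x\| .$$
Both distance bounds follow. In particular, $\|\hat x-a\|\le4b$. Take $v=-M(\hat x)\in\mathsf N(\hat x)$. Then (9) gives $\|G_R(\hat x)+v\|\le24\rho b^2$. ∎

### B.3 Proof of Theorem 1 (Exact Certification)

Fix $S$ and $U$. By Lemma 1(b), the probabilities in steps 2 and 3 of Algorithm 2 lie in $[0,1]$. For each $j$ and each measurable set $E$ of seeds,
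$$\Pr[s_j\in E,\ s_j\text{ is accepted}]=\int_Ep\,\frac{dQ_R}{dQ_S}\,dQ_S=p\,Q_R(E).$$
The trials are independent. So some seed is accepted with probability $1-(1-p)^K$, and on that event the first accepted seed has law $Q_R$.

Step 4 is therefore reached with probability exactly $1-\alpha^2$. The output law is
$$(1-\alpha^2)\,\operatorname{Law}_{s\sim Q_R}\big(\hat x(R,a(s))\big)+\alpha^2\,\delta_{x_0},\tag{10}$$
where $\delta_{x_0}$ is the point mass at $x_0$.

In Case I, an accepted anchor is computed from records of $R$ only. In Case II, it is $\Pi s$. So (10) depends only on $R$ and the fixed parameters. The same calculation for the dataset $R$ with the empty request gives (10) again. The pair is exact.

Each anchor and its derivatives take $O(d^2)$ words. Each seed takes $k<32\Gamma$ words in Case I and $d$ words in Case II. The total is $O(K\Gamma)=O(\Gamma\log\Gamma)$. ∎

### B.4 Proof of Theorem 2 (Population Primal-Dual Risk)

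Conditionally on $(S,U)$, the output has the law (10). By Lemma 5, the point $x_0$ contributes at most $\alpha^2L^2/(2\mu)$ to the risk.

It remains to treat $\hat x=\hat x(R,a(s))$ with $s\sim Q_R$. Let $b=\|a(s)-x_R\|$. Lemma 1(c) gives
$$\mathbb E[\rho^2b^4\mid S,U]\le768\chi^2L^2\alpha^2 .\tag{11}$$

Let $e_1=\|J_S(x^*)-J(x^*)\|$. The Jacobian of $g$ is the Hessian of $f$ multiplied by the orthogonal matrix $\operatorname{diag}(I,-I)$. So Lemma 6(c) applies to $e_1$ with $\beta=2\ell$. Integrating the tail and using $e_1\le2\ell$, we obtain
$$(\mathbb Ee_1^4)^{1/2}\le C\ell^2\min\{1,\log(2d)/n\}\le C\mu^2\Lambda .\tag{12}$$

The Jacobian of $G-G_S$ is $2\rho$-Lipschitz. Expanding at $x^*$ gives
$$\|G(\hat x)-G_S(\hat x)\|\le e_0+e_1\|\hat x-x^*\|+\rho\|\hat x-x^*\|^2 .$$
By (5) and Lemma 2, $\|\hat x-x^*\|$ is at most $h+3\rho b^2/(2\mu)$, and also at most $h+3b$. Use the first bound in the linear term and the second in the quadratic term. With $v$ from Lemma 2 and the first bound in (4),
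$$\begin{aligned}\|G(\hat x)+v\|&\le24\rho b^2+2L\alpha+e_0+e_1\Big(h+\frac{3\rho b^2}{2\mu}\Big)+\rho(2h^2+18b^2)\\&=(\mu+e_1)h+\Big(42+\frac{3e_1}{2\mu}\Big)\rho b^2+2\rho h^2 .\end{aligned}$$

We bound the second moments of these three terms.

- The first is at most $C\Lambda L^2(1/n+\alpha^2)$, by Cauchy–Schwarz, (5) and (12).
- The second is at most $C\Lambda\chi^2L^2\alpha^2$. To see this, condition on $(S,U)$, which fixes $e_1$, and apply (11) and then (12).
- The third is at most $C\chi^2L^2(1/n+\alpha^2)^2\le C\chi^2L^2\alpha^2$, by (5) and $1/n\le\alpha$.

Lemma 5 completes the proof. ∎

### B.5 Proof of Theorem 3 (Lower Bound)

Let $z\in\{-1,1\}$, and let $\mathcal D_\pm$ have mean $\pm\vartheta$. Write $u_1$ for the first basis vector and $\omega_1$ for the first coordinate of $\omega$. Say that the output *errs* if $\omega^u_1\le0$ under $\mathcal D_+$, or if $\omega^u_1>0$ under $\mathcal D_-$.

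For (a), let $\mathcal W$ and $\mathcal V$ be centered balls of radius $r_0=L/(4\mu)$, and take
$$f=\tfrac\mu2\|\omega-r_0zu_1\|^2-\tfrac\mu2\|\nu\|^2 .$$
Assumptions 1–3 hold for any $\ell\ge\mu$ and $\rho\ge0$. Under $\mathcal D_\pm$,
$$\triangle^w\ge\tfrac\mu2\,\mathbb E(\omega_1^u\mp r_0\vartheta)^2\ge\tfrac\mu2r_0^2\vartheta^2\Pr[\text{err}].$$

For (b), use balls of radius $B/4$ and $f=-Lz\omega_1$. Then $\triangle^w\ge\frac14LB\vartheta\Pr[\text{err}]$.

It suffices to show that the two error probabilities sum to at least a constant, both for $\vartheta=1/(4\sqrt n)$ and for $\vartheta=\alpha/2$.

For $\vartheta=1/(4\sqrt n)$, delete nothing. We have $\mathrm{KL}(\mathcal D_+^n\|\mathcal D_-^n)\le4n\vartheta^2=1/4$. By Pinsker's inequality the sum is at least $1/2$.

For $\vartheta=\alpha/2$, couple $S_+\sim\mathcal D_+^n$ and $S_-\sim\mathcal D_-^n$ so that each position differs with probability $\vartheta$. By Markov's inequality, at most $m$ positions differ with probability at least $1/2$. On that event delete those positions, and otherwise delete nothing. This defines a request rule for each sample, since the rule can draw the other sample from its conditional law.

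On the event above, the two retained datasets coincide, including identifiers. They therefore share one reference law $P_0$. By Definition 2, the conditional error probabilities sum to at least
$$e^{-\epsilon}\big(P_0[\omega_1\le0]-\delta\big)+e^{-\epsilon}\big(P_0[\omega_1>0]-\delta\big)\ge\frac1{2e}.$$
The unconditional sum is at least $1/(4e)$. ∎

### B.6 Proof of Theorem 4 (Deletion Capacity)

The condition on $n$ makes the first term in Theorem 2 at most $\gamma/2$. The stated value of $m$ does the same for the second term. Conversely, by Theorem 3(a), risk at most $\gamma$ requires $cL^2m^2/(\mu n^2)\le\gamma$. ∎

### B.7 Proof of Lemma 3 (Uniform Closeness)

**Packing.** Add to $S$ a set of $m$ dummy records with $g\equiv0$, and call the result $S'$. Pad each request $U$ with dummies to a set $U'$ of size exactly $m$. Since $G_S-\alpha G_{U'}=(|R|/n)G_R$, we have
$$x_R=\operatorname{sol}(G_S-\alpha G_{U'}).$$

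For a tuple $w\in(S')^t$, define $y_w=\operatorname{sol}(G_S-\alpha G_w)$. This operator is strongly monotone with modulus $\mu-\alpha\ell\ge\mu/2$. If $w$ is uniform on $(U')^t$, Lemma 4 gives
$$\mathbb E\|y_w-x_R\|^2\le\Big(\frac{2\alpha}{\mu}\Big)^2\,\mathbb E\|G_w(x_R)-G_{U'}(x_R)\|^2\le\frac{r^2}{t}.$$
By Markov's inequality, at least $m^t/2$ tuples satisfy $\|y_w-x_R\|\le r\sqrt{2/t}$.

Take $t=8\cdot4^j$, so that this radius is $r2^{-j}/2$. Points of $\mathcal R$ that are more than $r2^{-j}$ apart have disjoint sets of such tuples. There are $(n+m)^t$ tuples in total. A maximal set of points with pairwise distances above $r2^{-j}$ is therefore an $r2^{-j}$-net $\mathcal R_j$ of $\mathcal R$ with
$$|\mathcal R_j|\le2(2/\alpha)^{8\cdot4^j}.\tag{13}$$
By (4), we may take $\mathcal R_0=\{x_S\}$.

**Chaining.** Draw $\mathcal C$ uniformly from $S^k$, and let $Z=\widetilde G-G_S$. Then $Z(x_S)=0$. Each increment $Z(x)-Z(x')$ is a mean of $k$ independent centered vectors of norm at most $2\ell\|x-x'\|$.

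Link each point of $\mathcal R_j$ to a point of $\mathcal R_{j-1}$ within distance $r2^{1-j}$. By Lemma 6(b), a union bound and (13), the expected largest increment over the links at level $j$ is at most
$$C\ell r2^{-j}\sqrt{\log(2|\mathcal R_j|)/k}\le C\ell r\sqrt{\log(2/\alpha)/k}.$$

Sum over $1\le j\le\lceil\log_2k\rceil$. Every point of $\mathcal R$ is within $r/k$ of the last net, which adds at most $2\ell r/k$. Since $\ell r=2\kappa L\alpha$, we get $\mathbb E\max_{\mathcal R}\|Z\|\le\zeta$. Some tuple does at least as well as this average. ∎

### B.8 Proof of Theorem 5 (Deterministic Learner)

**Certification.** The map $\widetilde G_R$ is $\mu/2$-strongly monotone, because $m\ell\le n\mu/2$. It is $3\ell$-Lipschitz, because $m\le n/2$. Lemma 3 gives $\|\widetilde G_R(x_R)-G_R(x_R)\|\le2\zeta$, so Lemma 4 gives $\|\tilde x-x_R\|\le4\zeta/\mu$.

Let $y_R=x_R-G_R(x_R)/\ell$. Then
$$\|\tilde y-y_R\|\le4\|\tilde x-x_R\|+2\zeta/\ell\le18\zeta/\mu .$$

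In the run on $R$ with the empty request, the surrogate operator agrees with $G_R$ at $x_R$, whichever tuple is stored. That run therefore outputs $\Pi(y_R+\xi)$.

For $\epsilon<1$, two Gaussians with covariance $\sigma^2I$ and means within distance $\beta$ are $(\epsilon,\delta)$-indistinguishable whenever $\sigma>\beta\sqrt{2\log(1.25/\delta)}/\epsilon$ (Dwork and Roth, 2014, Theorem A.1). Our $\sigma$ meets this condition, and applying $\Pi$ preserves the guarantee.

**Risk.** Let $y=\tilde y+\xi$ and $w=18\zeta/\mu+\|\xi\|$, so that $\|y-y_R\|\le w$. Put $v=\ell(y-x^u)\in\mathsf N(x^u)$.

We have $\Pi y_R=x_R$ and $G_R(x_R)+\ell(y_R-x_R)=0$. Both $\Pi$ and $I-\Pi$ are nonexpansive, so
$$\|x^u-x_R\|\le w,\qquad\|G_R(x^u)+v\|\le2\ell w .$$
Since $G-G_S$ is $2\ell$-Lipschitz, (4) and (5) give
$$\|G(x^u)+v\|\le2\ell w+2L\alpha+e_0+2\ell(w+h)\le4\ell w+3\ell h .$$

The right side does not depend on $U$. The theorem follows from Lemma 5, the moment bound in (5), and $\mathbb Ew^2\le Cd\zeta^2\log(2/\delta)/(\mu\epsilon)^2$. ∎

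## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 6(a) (Certification)

In version (i), the number of surviving stored records is hypergeometric, with mean at least $2k$ and variance at most $k$. Chebyshev's inequality gives $\varphi<1/k$. In version (ii), each tuple meets $U$ with probability at most $k\alpha\le1/2$, so $\varphi\le1/(2k)$.

In both versions, the selection is invariant under permutations of $R$. Given that $\mathcal I$ exists, it is therefore uniform over the ordered $k$-tuples of distinct identifiers from $R$.

The output is thus $\bar x(\mathcal I)$ for such a tuple with probability $1-1/k$, and $x_0$ otherwise. The run on $R$ with the empty request has the same law. ∎

### C.2 Proof of Theorem 6(b) and (c) (Risk and Capacity)

The point $x_0$ contributes at most $LB/k$ to the risk. Let $\mathcal I$ be a uniform tuple from $R$. Convexity and concavity give
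$$\operatorname{gap}(\bar x(\mathcal I))\le\max_{x\in\mathcal X}\frac1k\sum_{t=1}^k\langle G(x_t),x_t-x\rangle .$$

Let $S_t$ and $R_t$ be $S$ and $R$ with the records $i_1,\dots,i_{t-1}$ removed. Write $g_t=g(x_t;z_{i_t})$, and decompose
$$G(x_t)=g_t+\big[G_{R_t}(x_t)-g_t\big]+(G_{S_t}-G_{R_t})(x_t)+(G-G_{S_t})(x_t).$$
We bound the contribution of each term.

**First term.** With $\eta=B/(L\sqrt k)$, nonexpansiveness of $\Pi$ gives
$$2\eta\langle g_t,x_t-x\rangle\le\|x_t-x\|^2-\|x_{t+1}-x\|^2+\eta^2L^2 .$$
Summing over $t$ bounds the contribution by $LB/\sqrt k$.

**Second term.** Given $(S,U)$, the vectors $Y_t=G_{R_t}(x_t)-g_t$ are martingale differences of norm at most $2L$. Write $x_t-x=(x_t-x_0)+(x_0-x)$. The first part contributes zero in expectation. The second contributes at most $\frac Bk\mathbb E\|\sum_tY_t\|\le2LB/\sqrt k$.

**Third term.** As in (4), its norm is at most $2Lm/(n-k)$. It contributes at most $3LB\alpha$.

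**Fourth term.** Its norm $\beta_t$ is a function of $(S,\mathcal I)$ alone. Consider first the reference law under which $\mathcal I$ is a uniform tuple from all $n$ identifiers, independent of the data.

Under this law, condition on $\mathcal I$ and on the first $t-1$ records used. Then $x_t$ is fixed, and $S_t$ consists of at least $n/2$ independent draws from $\mathcal D$. Lemma 6(b) gives $\Pr[\beta_t\ge u]\le2e^{-nu^2/(16L^2)}$, and hence
$$\mathbb E_{\rm ref}\exp\big(n\beta_t^2/(32L^2)\big)\le3 .$$

For any request rule, the true law of $(S,\mathcal I)$ has density at most
$$\prod_{j=0}^{k-1}\frac{n-j}{n-m-j}\le\exp\Big(\frac{km}{n-m-k}\Big)\le e^{3k\alpha}$$
with respect to the reference law. Jensen's inequality then gives
$$\mathbb E\beta_t^2\le32L^2(\log3+3k\alpha)/n .$$
So the fourth term contributes at most $CLB(1/\sqrt n+\sqrt{km}/n)$. Adding the four bounds and using $k\le n$ proves (b).

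For (c), let $C_1\ge1$ be the constant in (b). Take $k=\lceil(3C_1LB/\gamma)^2\rceil$ and $m=\lfloor n\gamma/(3C_1LB)\rfloor$. The first two terms in (b) are each at most $\gamma/3$. The third is at most $CLB\sqrt{LB/(\gamma n)}$, which is at most $\gamma/3$ when $n\ge C(LB/\gamma)^3$ for a large enough $C$. The same condition ensures $k\le n/8$ and $m\ge1$. ∎
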